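# Partial collapse of deep and narrow neural nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep and narrow ReLU network is likely to be initialized as a constant function, and training then returns the mean of the target. Experiments also show a rarer failure, in which the network is constant on only part of the domain. Here we determine how rare this partial collapse is at initialization. For large width $N$ and depth $L\gg N$, the probability that one given input is sent to zero while another is not is asymptotic to $\lambda N2^{-N}(1-2^{-N})^L$. The constant is $\lambda=\ln(256/27)$ for normal, truncated normal and uniform weights alike, and $\lambda=\ln(3125/108)$ for orthogonal weights. In one dimension this also gives the second-order term in the probability of total collapse. For $n$ separated inputs in any dimension, $\lambda$ is replaced by a quantity of order $n/\ln n$. Finally, we show that batch normalization prevents total collapse but, at sufficient depth, reduces every batch to exactly two values.

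## 1 Introduction

Narrow ReLU neural networks (NNs) are universal approximators when their width exceeds the input dimension and their depth is unrestricted (Hanin & Sellke, 2017). However, they may be impossible to train. In Lu et al. (2018), the authors showed that a symmetrically initialized NN with zero biases and $L$ ReLU layers of width $N$ sends a fixed nonzero input to zero with probability $1-(1-2^{-N})^L$. If this happens to every input, training yields the mean or median of the target. They also observed, with low probability, *partial mean* states, which are constant on part of the domain, and showed that these are critical points. In their simulations the probability of total collapse was insensitive to the weight distribution, but was slightly smaller for orthogonal weights.

Subsequent work has concentrated on total collapse. Lu et al. (2020) bounded its probability from both sides for one-dimensional inputs; at depths of order $2^N$ their bounds differ by a constant. Rister & Rubin (2020) argued that, for finite data, the survival probability is asymptotically that of a single input. Their argument requires that layers which kill only part of the data be rare. They derived this from an unproved assumption on the variance of the activations, and did not determine the rate.

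Whether two inputs are killed together depends on the angle between their images. At infinite width this angle follows the kernel of Cho & Saul (2009). At finite width, the fluctuations along one input are governed by $L/N$ (Hanin & Nica, 2020). For two inputs and Gaussian weights, Jakub & Nica (2024) expanded the mean and variance of the log-angle after one layer, and Li & Nica (2024) derived a diffusion limit for $L$ proportional to $N$. Matzberger & Prochno (2026) studied depths $L=o(N)$. These results describe typical initializations, in which no input is killed.

In this paper we ask how likely it is that a NN is initialized dead on only part of its inputs. A sign symmetry, in the spirit of Wendel (1962), converts this exponentially rare event into an occupation time of the angle process. We control that process at all depths, including for non-Gaussian and orthogonal weights, and compute the occupation time in closed form. The main results are Theorems 4 and 6.

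## 2 Partial collapse of deep and narrow neural networks

We consider a NN with input $\mathbf x^0\in\mathbb R^d$, zero initial biases, and $L$ layers of width $N$,
$$\mathbf x^l=\phi(\mathbf W^l\mathbf x^{l-1}),\qquad \phi(z)=z_+=\max(z,0),\qquad l=1,\dots,L,$$
followed by an affine output layer. The matrices are independent. Up to a positive factor in each layer, which plays no role, they satisfy one of two assumptions.

- **A1.** The entries are i.i.d., with a fixed even log-concave density of variance 1 such that $\mathbb Ee^{sw}\le e^{Ks^2}$ for some $K$ and all $s$.
- **A2.** Each matrix is uniformly distributed among those with orthonormal columns, and $d\le N$.

**Remark:** A1 includes the normal, truncated normal and uniform versions of the He, LeCun and Glorot initializers. A2 is the orthogonal initialization of Saxe et al. (2014).

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line and depend only on the density in A1. In particular they do not depend on $d$, $L$ or the inputs. Except in Lemma 1 and Proposition 7, we assume that $N$ exceeds such a constant. We write $q=1-2^{-N}$.

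A nonzero input is *dead* if $\mathbf x^L=\mathbf 0$, and *alive* otherwise. Dead inputs share one output. With the convention $\phi'(0)=0$, they contribute no gradient to the hidden layers. The collapse of the NN on a set of nonzero inputs is *total* if all are dead, and *partial* if some but not all are dead. For example, when $d=1$ the hidden layers are linear on each half-line, and partial collapse means that exactly one half-line is dead. These are events at initialization; we do not claim that training preserves a partially dead set.

The *code* of a nonzero vector $\mathbf v$ entering a layer is $\operatorname{sign}(\mathbf W\mathbf v)\in\{\pm1\}^N$. The layer *kills* $\mathbf v$ if its code is entirely negative.

**Lemma 1.** *Let finitely many fixed nonzero vectors enter a layer, and let $R$ be the number of distinct codes among them. The layer kills some but not all of them with probability $2^{-N}\mathbb E[R;R\ge2]$. If there are two vectors, it kills the first but not the second with probability $2^{-N}\mathbb P(R=2)$.*

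See Appendix A for the proof. The same argument recovers the survival probability $q^L$ of a single input.

## 3 Angles in ReLU nets at initialization

For two inputs, let $\theta_l$ be the angle between their images in layer $l$, with $\theta_l=0$ if either image vanishes. Put
$$\sigma^2=2\ \text{ under A1},\qquad \sigma^2=1\ \text{ under A2}.$$
Informally, $Y=N\theta_l$ evolves in the time $\tau=l/N$ as
$$dY=-\frac{Y^2}{3\pi}\,d\tau+\sigma Y\,dB,$$
and the two codes differ with probability $1-e^{-Y/\pi}$. For Gaussian weights, the diffusion picture is due to Jakub & Nica and Li & Nica. We use it only as a guide. The proofs rest on the two lemmas below.

Under A1, we call a pair of vectors *spread* if their plane has an orthonormal basis $\mathbf u,\mathbf f$ with $u_i^2+f_i^2\le N^{-2/3}$ for all $i$. By convention, a pair with angle zero is spread, and any other pair in the input layer is not. Under A2 every pair is called spread.

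**Lemma 2.** *Let a fixed pair with angle $\theta\in(0,\pi]$ enter a layer. Let $\theta'$ be the outgoing angle, and $a$ the probability that the two codes agree. There are a constant $\theta_*>0$ and an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le e^{-cN}$ and $c\theta\le\theta'\le C\theta$ on $\mathcal G$, for which the following hold.*

*(a) The outgoing pair is spread with probability at least $1-N^{-20}$, and*
$$\mathbb E(\theta')^{3/4}\le CN^2\theta^{3/4},\qquad 1-CN\theta\le a\le e^{-cN\theta}+e^{-cN}.$$

*(b) For $1\le p\le cN$, we have $\mathbb E[(\theta/\theta')^p;\mathcal G]\le\exp(Cp\theta+Cp^2/N)$.*

*(c) If the incoming pair is spread, then $\mathbb E[\sqrt{\theta'};\mathcal G]\le\sqrt\theta\,(1-c\theta-c/N)$.*

*(d) Suppose that the incoming pair is spread and $\theta\le\theta_*$. Put $\rho=(\theta'/\theta-1)1_{\mathcal G}$ and $\varepsilon=\theta^{3/2}+N^{-1/6}(\theta+1/N)$. Then $|\rho|\le1/2$,*
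$$\mathbb E\rho=-\frac\theta{3\pi}+O(\varepsilon),\qquad \mathbb E\rho^2=\frac{\sigma^2}N+O(\varepsilon),\qquad \mathbb E|\rho|^3=O(\varepsilon),$$
*and $a=e^{-N\theta/\pi}+O(N^{-1/6}\sqrt{N\theta}+N^{-20})$.*

**Lemma 3.** *For any two nonzero inputs, any $l\ge0$ and any $s>0$,*
$$\mathbb E\sqrt{\theta_l}\le\frac{Ce^{-cl/N}}{\sqrt{l+1}},\qquad \sum_{l\ge0}\mathbb P(\theta_l\ge s)\le\frac Cs.$$

See Appendices B and C for the proofs.

## 4 Theoretical analysis of the partial collapse

We start with two inputs.

**Theorem 4.** *Let $\mathbf x,\tilde{\mathbf x}$ be nonzero inputs with angle $\theta_0>0$. For every $L\ge1$,*
$$\mathbb P(\mathbf x\text{ dead},\ \tilde{\mathbf x}\text{ alive})=N2^{-N}q^L\left[\lambda+O\!\left(N^{-1/6}+\frac1{N\theta_0}+e^{-cL/N}\right)\right],$$
*where*
$$\lambda=\ln\frac{256}{27}\approx2.249\ \text{ under A1},\qquad \lambda=\ln\frac{3125}{108}\approx3.365\ \text{ under A2}.$$
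*Moreover, this probability is at most $CN2^{-N}q^L$ for all pairs of nonzero inputs and all depths.*

Applying the theorem to the inputs $1$ and $-1$, each of which is alive with probability $q^L$, gives all three outcomes in one dimension.

**Corollary 5.** *Let $d=1$, with inputs of both signs, and let $N\to\infty$ and $L/N\to\infty$. Then*
$$\mathbb P(\text{partial collapse})=2r,\qquad \mathbb P(\text{total collapse})=1-q^L-r,\qquad \mathbb P(\text{no dead input})=q^L-r,$$
*where $r=(\lambda+o(1))N2^{-N}q^L$.*

**Remark:** The quantity $r$ is the gap between the single-input formula and the true probability of total collapse, seen at small widths in Fig. 6 of Lu et al. (2018). Under A1 even this gap is asymptotically independent of the weight distribution.

Next we consider a training set. A union bound in Theorem 4 loses a factor $n$. The correct factor at large depth is $n/\ln n$, because many inputs share a code once the depth is well beyond $N/\ln n$.

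**Theorem 6.** *There are constants $c_0,C_0>0$ with the following property. For any $n$ nonzero inputs, with $2\le n\le e^{c_0N}$ and pairwise angles at least $C_0(\ln n)/N$, and any $L\ge1$,*
$$c\le\frac{\mathbb P(\text{partial collapse})}{n\,\min(L,\,N/\ln n)\,2^{-N}q^L}\le C.$$
*The upper bound needs no assumption on the angles.*

See Appendices D and E for the proofs of Theorems 4 and 6.

As a guide to design, Theorem 6 shows that for $L\le2^N$ the probability that some training input is dead has order
$$2^{-N}\bigl[L+n\min(L,N/\ln n)\bigr].$$
The safe region of Lu et al. (2018) accounts for the first term only. For a large separated training set, partial collapse is the more likely failure until the depth reaches order $nN/\ln n$.

## 5 Remedies for deep and narrow neural networks

In this section we examine the effect on partial collapse of two techniques tested by Lu et al. (2018).

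### 5.1 Orthogonal initialization

In the regime of Corollary 5, passing from A1 to A2 lowers the probability of total collapse by
$$\bigl(5\ln\tfrac54+o(1)\bigr)N2^{-N}q^L.$$
This proves, at large width, the small advantage observed in their Fig. 7. However, the probability of having no dead input falls by exactly the same amount, and partial collapse becomes about $1.496$ times as likely. Orthogonal weights halve the variance of the log-angle increments, so the inputs stay distinguishable for longer and are more often killed separately.

### 5.2 Batch normalization

We apply batch normalization (BN; Ioffe & Szegedy, 2015) before each activation. Each neuron is standardized to mean 0 and variance 1 over a fixed batch, with no regularizing constant. Its trainable scale and shift start at 1 and 0.

Normalization prevents rank collapse in linear networks (Daneshmand et al., 2020). With centering and ReLU, Nachum et al. (2024) observed that a batch approaches one cluster and one outlier, and analyzed this in a simplified model. With full BN, we find that the inputs eventually merge exactly.

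**Proposition 7.** *Assume A1, with any $N\ge1$ and a batch of $n\ge2$ distinct inputs. Let $K_l$ be the number of distinct images in layer $l$ of the NN with BN. Almost surely $K_l$ is nonincreasing and at least 2, and*
$$\mathbb P(K_l>2)\le(n-2)(1-6^{-N})^l.$$
*Almost surely, if $K_l=2$ for some $l<L$, the gradient of any loss on this batch with respect to the parameters of layers $1,\dots,l$ vanishes throughout gradient training.*

See Appendix F for the proof. At depths well beyond $6^N\ln n$, the trained NN is therefore constant on each of two groups of inputs with high probability. Its best possible fit consists of the two partial means for the $L^2$ loss, or the two partial medians for the $L^1$ loss.

## 6 Conclusion

We have determined the probability that a deep and narrow ReLU NN is initialized dead on only part of its inputs. For two inputs, and for the whole line, we found its exact asymptotics (Theorem 4 and Corollary 5). The standard i.i.d. initializers share the constant $\ln(256/27)$, while orthogonal initialization has $\ln(3125/108)$. For separated training sets of up to exponential size we found its order at every depth (Theorem 6). Neither orthogonal initialization nor BN removes the problem. The results for unnormalized NNs assume zero biases and large width, and for a continuum of inputs in dimension $d\ge2$ they give only lower bounds.

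## References

- Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652, 2020.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 376, 2020.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 2024.
- M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
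- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.
- L. Lu, Y. Su, and G. E. Karniadakis. Collapse of deep and narrow neural nets. arXiv:1808.04947, 2018.
- L. Lu, Y. Shin, Y. Su, and G. E. Karniadakis. Dying ReLU and initialization: Theory and numerical examples. *Commun. Comput. Phys.*, 28, 2020.
- S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- I. Nachum, M. Bondaschi, M. Gastpar, and A. Khina. Batch normalization decomposed. arXiv:2412.02843, 2024.
- B. Rister and D. L. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192, 2020.
- A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11, 1962.

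## A Proof of Lemma 1

Multiply the rows of $\mathbf W$ by independent uniform signs. This preserves both $R$ and the law of $\mathbf W$. Each code becomes entirely negative for exactly one of the $2^N$ choices of signs, and distinct codes require distinct choices. Both formulas follow. ∎

## B Proof of Lemma 2

Write the incoming directions as $\mathbf u$ and $\mathbf u\cos\theta+\mathbf f\sin\theta$, with $\mathbf u,\mathbf f$ orthonormal. If $d=1$, first pad the inputs with a zero coordinate.

Under A1, put $\mathbf g=\mathbf W\mathbf u$ and $\mathbf h=\mathbf W\mathbf f$. Under A2, take independent standard Gaussian vectors $\mathbf g,\mathbf h$ such that
$$\mathbf W\mathbf u=\mathbf g/|\mathbf g|,\qquad \mathbf W\mathbf f=\mathbf h^\perp/|\mathbf h^\perp|,$$
where $\mathbf h^\perp$ is the component of $\mathbf h$ orthogonal to $\mathbf g$. In both cases the pairs $(g_i,h_i)$ are i.i.d., symmetric about the origin and uniformly subgaussian, with identity covariance. Let $\nu$ be their density, and $\nu_0$ the standard Gaussian density.

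**i) The density.** We claim that
$$\nu(z)\ge c\ \text{ for }|z|\le1/9,\qquad \nu(z)\le Ce^{-c|z|^2},\tag{1}$$
and that, for a spread pair,
$$|\nu(z)-\nu_0(z)|\le CN^{-1/6}e^{-c|z|^2}.\tag{2}$$

Only A1 needs a proof. Marginals of log-concave densities are log-concave. A centered log-concave density on $\mathbb R^2$ with identity covariance is at least an absolute positive constant on the disc of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14). By log-concavity, $\nu\ge\sqrt{c\nu(z)}$ on the disc of radius $1/18$ about $z/2$. That disc has mass at most $Ce^{-c|z|^2}$, which proves (1).

The density of an entry is bounded and unimodal, so its characteristic function $\chi$ is $O(1/|s|)$ at infinity. Also $|\chi(s)|<1$ for $s\ne0$, and $\chi(s)=1-s^2/2+O(s^4)$. Hence $|\chi(s)|\le(1+s^2)^{-c}$.

Now $\hat\nu(\omega)=\prod_j\chi(s_j)$, where $s_j=\omega_1u_j+\omega_2f_j$. We have $\sum_js_j^2=|\omega|^2$ and $s_j^2\le N^{-2/3}|\omega|^2$. Concavity of the logarithm gives
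$$|\hat\nu(\omega)|\le(1+N^{-2/3}|\omega|^2)^{-cN^{2/3}}\le C(1+|\omega|)^{-8}.$$
Comparing factors one at a time gives $|\hat\nu-\hat\nu_0|\le C\sum_js_j^4\le CN^{-2/3}|\omega|^4$. Splitting the Fourier inversion integral at $|\omega|=N^{1/18}$ yields $\|\nu-\nu_0\|_\infty\le CN^{-1/3}$. The geometric mean of this bound and the Gaussian bound from (1) is (2).

**ii) The good event for small angles.** Let $\theta\le\theta_*$ and $t=\tan\theta$. Write $\langle\cdot\rangle$ for the average over the $N$ coordinates, and set
$$\alpha=\bigl(2\langle g^21_{g>0}\rangle-1,\ 2\langle h^21_{g>0}\rangle-1,\ 2\langle gh1_{g>0}\rangle\bigr),\qquad \alpha'=\bigl(\langle g^2\rangle-1,\ \langle h^2\rangle-1,\ \langle gh\rangle\bigr),$$
$$\delta=|\alpha|+|\alpha'|,\qquad Z=\langle h^21_{|g|\le2t|h|}\rangle.$$
By symmetry, $\alpha$ and $\alpha'$ are centered. Bernstein's inequality and the usual moment bounds for i.i.d. sums give
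$$\mathbb P(\delta>r)\le Ce^{-cNr^2}\quad(r\le1),\qquad \|\delta\|_4\le CN^{-1/2}.\tag{3}$$
Integrating (1) over the wedge $|g|\le2t|h|$ gives
$$\mathbb EZ^2\le C(t^2+t/N),\qquad \mathbb Ee^{pZ}\le(1+Cpt/N)^N\le e^{Cpt}\quad(0\le p\le cN).\tag{4}$$
Fix a small constant $\delta_0$, and put $\mathcal G=\{\delta\le\delta_0,\ Z\le\delta_0\}$. If $\theta_*$ is small enough, (3) and (4) give $\mathbb P(\mathcal G^c)\le e^{-cN}$. The constants in steps ii)–iv) do not change when $\theta_*$ is decreased.

**iii) Expansion of the angle.** Define
$$\Lambda(\alpha)=\ln\frac{\sqrt{(1+\alpha_1)(1+\alpha_2)-\alpha_3^2}}{1+\alpha_1}=\frac{\alpha_2-\alpha_1}2+\frac{\alpha_1^2-\alpha_2^2-2\alpha_3^2}4+O(|\alpha|^3).$$
On $\mathcal G$, the two preactivations are positive multiples of $\mathbf g$ and $\mathbf g+\tilde t\,\mathbf h$. Under A1, $\tilde t=t$. Under A2,
$$\tilde t=\frac{t\,|\mathbf g|/|\mathbf h^\perp|}{1-t\,\mathbf g\cdot\mathbf h/(|\mathbf g||\mathbf h^\perp|)}=te^{-\Lambda(\alpha')}(1+O(t\delta)).\tag{5}$$
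In both cases $t/2\le\tilde t\le2t$.

For $0<s\le2t$ let $m_s=((g+sh)_+-g_+)/s$, and let $m_0=h1_{g>0}$. Put
$$A=\langle g_+^2\rangle,\qquad B_s=\langle m_s^2\rangle,\qquad D_s=\langle g_+m_s\rangle.$$
Then
$$\tan\theta'=\tilde t\,\frac{\sqrt{AB_{\tilde t}-D_{\tilde t}^2}}{A+\tilde tD_{\tilde t}}.\tag{6}$$
The number $m_s$ lies between $0$ and $h$, equals $m_0$ unless $|g|\le s|h|$, and satisfies $|\partial_sm_s|\le|h|/s$. Therefore
$$|B_s-B_0|\le Z,\qquad |D_s-D_0|\le sZ,\qquad |B_s-B_t|\le2Z|\ln(s/t)|.$$

Let $\Delta=B_t-B_0$ and $\mathcal E=(\delta+Z+t)(Z+t)$. Let $\ln J=\Lambda(\alpha)$ under A1, and $\ln J=\Lambda(\alpha)-\Lambda(\alpha')$ under A2. Since $(A,B_0,D_0)=(1+\alpha_1,1+\alpha_2,\alpha_3)/2$, expanding (6) gives, on $\mathcal G$,
$$\theta'/\theta=J\,(1+\Delta+O(\mathcal E)).\tag{7}$$
In particular $|\rho|\le1/2$ when $\delta_0$ and $\theta_*$ are small.

**iv) Moments.** Write $\ln J=H+Q+O(\delta^3)$, where $H$ and $Q$ are the linear and quadratic terms. Thus
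$$H=\langle(h^2-g^2)1_{g>0}\rangle\ \text{ under A1},\qquad H=\langle(h^2-g^2)(1_{g>0}-\tfrac12)\rangle\ \text{ under A2}.$$
For every pair, $\mathbb EH=0$. By (7), on $\mathcal G$,
$$\rho=H+\tfrac12H^2+Q+\Delta+O(\delta^3+\mathcal E),\qquad \rho^2=H^2+O(\delta^3+\mathcal E),\qquad |\rho|^3=O(\delta^3+\mathcal E).$$
By (3) and (4), $\mathbb E(\delta^3+\mathcal E)\le C(t^{3/2}+N^{-3/2})$.

Suppose first that $\nu=\nu_0$. Then $\mathbb EH^2=\sigma^2/N$. Also $\mathbb E\alpha_1^2=\mathbb E\alpha_2^2$, and likewise for $\alpha'$, while $\mathbb E\alpha_3^2=2/N$ and $\mathbb E(\alpha_3')^2=1/N$. Hence $\mathbb EQ=-\sigma^2/(2N)$. The identity $\mathbb E[g_+(g+th)_+]=(t+\pi-\theta)/(2\pi)$ of Cho & Saul (2009) gives
$$\mathbb E\Delta=-\frac{t-\theta}{\pi t^2}=-\frac\theta{3\pi}+O(\theta^3).$$

For a general spread pair, (2) changes $\mathbb EH^2$ and $\mathbb EQ$ by $O(N^{-7/6})$. It changes $\mathbb E\Delta$ by $O(N^{-1/6}t)$, because the summands of $\Delta$ are supported in the wedge. By Cauchy–Schwarz, restricting these expectations to $\mathcal G$ costs $O(e^{-cN})$. This proves the three moment estimates in (d).

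It follows that
$$\mathbb E\sqrt{1+\rho}=1-\frac\theta{6\pi}-\frac{\sigma^2}{8N}+O(\varepsilon).$$
We now fix $\theta_*$ small enough that this implies (c) for $\theta\le\theta_*$.

For any pair, (7) gives $\ln(\theta/\theta')\le-H+C(\delta^2+Z+t)$ on $\mathcal G$. Let $1\le p\le cN$. Since $H$ is an average of centered i.i.d. subexponential variables, $\mathbb Ee^{-3pH}\le e^{Cp^2/N}$. By (3), $\mathbb E[e^{Cp\delta^2};\mathcal G]\le1+C'p/N$. These bounds, (4) and Hölder's inequality prove (b) for $\theta\le\theta_*$.

**v) Large angles.** For $\theta>\theta_*$ put $\tilde g=g\cos\theta+h\sin\theta$, and define $\kappa$ by $\cos\kappa=2\mathbb E[g_+\tilde g_+]$. By symmetry,
$$1-\cos\kappa=\mathbb E(g_+-\tilde g_+)^2\ge\tfrac14\mathbb E(g-\tilde g)^2=\tfrac12(1-\cos\theta),$$
so $\kappa\ge c$. For $\nu=\nu_0$,
$$\cos\kappa=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi>\cos\theta.$$
By compactness and (2), $\kappa\le(1-c)\theta$ for every spread pair.

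Let $\mathcal G$ be the event that $\delta$, and the deviations of $\langle g_+^2\rangle$, $\langle\tilde g_+^2\rangle$ and $\langle g_+\tilde g_+\rangle$ from their means, are below a small constant. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le e^{-cN}$. Under A2, the preactivations multiplied by $\sqrt N$ differ from $\mathbf g,\tilde{\mathbf g}$ by $O(\delta\sqrt N)$ in norm. Thus in both cases $|\theta'-\kappa|$ is as small a constant as we wish on $\mathcal G$. This gives $c\theta\le\theta'\le C\theta$, (b) and (c).

**vi) Spreading and the fractional moment.** Under A1, the outgoing plane is spanned by $\mathbf g_+,\mathbf m_t$ for small angles, and by $\mathbf g_+,\tilde{\mathbf g}_+$ for large angles. On $\mathcal G$ their Gram matrix is at least $cN$ times the identity. Their $i$th entries are bounded by $|g_i|+|h_i|$. The outgoing pair is therefore spread if $\mathcal G$ holds and $\max_i(g_i^2+h_i^2)\le cN^{1/3}$. This fails with probability at most $N^{-20}$.

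For $\theta\le\theta_*$, the Lipschitz property of $\phi$ gives $\theta'\le Ct(|\mathbf g|+|\mathbf h|)/\min_i|g_i|$. By Hölder's inequality and (1),
$$\mathbb E(\theta')^{3/4}\le Ct^{3/4}N\,\bigl(\mathbb E(|\mathbf g|+|\mathbf h|)^6\bigr)^{1/8}\bigl(\mathbb E|g_1|^{-6/7}\bigr)^{7/8}\le CN^2\theta^{3/4}.$$
For $\theta>\theta_*$ the final bound is trivial.

**vii) Codes.** Under A1 the rows separate the pair independently. By (1), each does so with probability between $c\theta$ and $C\theta$, which gives the bounds on $a$ in (a). For a spread pair, (2) shows that this probability is $(\theta/\pi)(1+O(N^{-1/6}))$. With $y=N\theta$ and $\theta\le\theta_*$, it follows that
$$|a-e^{-y/\pi}|\le C(N^{-1/6}+\theta)\,ye^{-cy}\le CN^{-1/6}\sqrt y.$$

Under A2 each row separates the pair with probability $\theta/\pi$, so $a\ge1-N\theta/\pi$. The event that $\mathbf g$ and $\mathbf g+s\mathbf h$ have the same signs decreases with $s>0$, and has probability $(1-\arctan(s)/\pi)^N$. Since $\tilde t\ge t/2$ on $\mathcal G$, the upper bound in (a) follows for small angles. It extends to large angles because $a$ decreases with $\theta$. Finally, (3) and (5) give $\tilde t=t(1+O(N^{-1/6}))$ outside an event of probability $N^{-20}$. The preceding calculation then gives the estimate of $a$ in (d). ∎

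## C Proof of Lemma 3

Let $\Xi_l=\sqrt{\theta_l}$ if the pair in layer $l$ is spread, and $\Xi_l=M\sqrt{\theta_l}$ otherwise, where $M$ is a large constant. Condition on the first $l$ layers, and denote this expectation by $\mathbb E_l$.

Consider the event that $\mathcal G$ fails or the next pair is not spread. By Lemma 2(a) and Hölder's inequality, it contributes at most $CMN^{-5}\sqrt{\theta_l}$ to $\mathbb E_l\Xi_{l+1}$. Its complement contributes at most $\sqrt{\theta_l}(1-c\theta_l-c/N)$ if the present pair is spread, and at most $C\sqrt{\theta_l}$ otherwise. For $M$ large and a smaller $c$, we obtain
$$\mathbb E_l\Xi_{l+1}\le(1-c/N)\Xi_l-c\,\Xi_l^3.\tag{8}$$

Put $z_l=\mathbb E\Xi_l$. Jensen's inequality gives $z_{l+1}\le z_l(1-cz_l^2)$, and so $z_l\le C/\sqrt{l+1}$. Also $z_{l+1}\le(1-c/N)z_l$. Using the first bound up to layer $\lfloor l/2\rfloor$ and the second afterwards proves the first claim.

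The function $\psi(z)=z/(z+\sqrt s)$ is concave and increasing, with values in $[0,1]$. Moreover $z^3\psi'(z)\ge s/4$ for $z\ge\sqrt s$. Hence (8) gives
$$\mathbb E\psi(\Xi_{l+1})\le\mathbb E\psi(\Xi_l)-\tfrac14cs\,\mathbb P(\theta_l\ge s).$$
Summing over $l$ proves the second claim. ∎

## D Proof of Theorem 4

**i) Reduction to an occupation time.** Let $a_l$ be the conditional probability that the codes agree in layer $l+1$, with $a_l=1$ if $\theta_l=0$. Decomposing according to the layer that kills $\mathbf x$, Lemma 1 gives
$$\mathbb P(\mathbf x\text{ dead},\ \tilde{\mathbf x}\text{ alive})=2^{-N}q^L\sum_{l=0}^{L-1}q^{-l-1}\,\mathbb E(1-a_l).\tag{9}$$
By Lemmas 2(a) and 3,
$$\mathbb E(1-a_l)\le C\,\mathbb E\sqrt{N\theta_l}\le C\sqrt{\frac N{l+1}}\,e^{-cl/N}.\tag{10}$$
Thus the sum in (9) is at most $CN$, which proves the uniform bound. Also by (10), that sum changes by $O(1)$ if we drop the factors $q^{-l-1}$ and retain only $1\le l<L'$, where $L'=\min(L,N^2)$.

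**ii) A Poisson equation.** Put $\beta=2/(3\pi\sigma^2)$ and $k(y)=(1-e^{-y/\pi})/y^2$. Define $F$ by
$$F(0)=0,\qquad F'(y)=\frac2{\sigma^2}\int_0^\infty e^{-\beta s}k(y+s)\,ds.$$
Integration by parts gives $F''=\beta F'-2k/\sigma^2$, that is,
$$\frac{\sigma^2}2y^2F''(y)-\frac{y^2}{3\pi}F'(y)=-(1-e^{-y/\pi}).\tag{11}$$
Since $|k^{(j)}(y)|\le Cy^{-j}\min(y^{-1},y^{-2})$ for $j=0,1,2$, we have
$$|y^jF^{(j)}(y)|\le C\min(\sqrt y,1/y),\qquad j=1,2,3.\tag{12}$$
In particular $F$ is bounded, $F(y)\le C\sqrt y$, and $F(\infty)-F(y)\le C/y$.

For a spread pair with $\theta\le\theta_*$, expand $F(y(1+\rho))$ to second order at $y=N\theta$. By Lemma 2(d), (11) and (12),
$$\mathbb EF(N\theta')-F(N\theta)=-\frac{1-a}N+O\bigl(N^{-7/6}\sqrt{N\theta}+N^{-20}\bigr).\tag{13}$$
Here we used $\varepsilon\min(\sqrt y,1/y)\le CN^{-7/6}\sqrt y$, and the boundedness of $F$ on $\mathcal G^c$. For $\theta>\theta_*$, the left side and $(1-a)/N$ are both $O(1/N)$, so (13) still holds.

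In each layer $l\ge1$ the pair is spread except with probability $N^{-20}$. Also $\sum_l\mathbb E\sqrt{N\theta_l}\le CN$. Summing (13) gives
$$\frac1N\sum_{l=1}^{L'-1}\mathbb E(1-a_l)=\mathbb EF(N\theta_1)-\mathbb EF(N\theta_{L'})+O(N^{-1/6}).$$
Since $\theta_1\ge c\theta_0$ on $\mathcal G$, the first term on the right is $F(\infty)+O(1/(N\theta_0))$. By Lemma 3 and the boundedness of $F$, the second is $O(e^{-cL'/N})$. This proves the theorem with $\lambda=F(\infty)$.

**iii) The constant.** By Fubini's theorem,
$$F(\infty)=3\pi\int_0^\infty\frac{(1-e^{-\beta y})(1-e^{-y/\pi})}{y^2}\,dy=3\pi\int_0^\beta\!\!\int_0^{1/\pi}\frac{du\,dv}{u+v}.$$
With $b=2/\sigma^2$, this equals
$$(3+b)\ln(3+b)-3\ln3-b\ln b.$$
The values $b=1$ and $b=2$ give $\ln(256/27)$ and $\ln(3125/108)$. ∎

## E Proof of Theorem 6

Let $U_l$ be the number of distinct codes in layer $l$ if all $n$ incoming vectors are nonzero and that number is at least 2. Otherwise let $U_l=0$. By Lemma 1, $2^{-N}\mathbb EU_l$ is the probability that layer $l$ is the first to kill an input and does not kill all of them.

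Given the first $l$ layers on this event, some input survives the remaining layers with probability at least $q^{L-l}$. By the uniform bound in Theorem 4, this probability is at most $q^{L-l}(1+CnN2^{-N})\le2q^{L-l}$. It therefore suffices to show that
$$T=\sum_{l=1}^Lq^{-l}\,\mathbb EU_l$$
has order $n\min(L,N/\ln n)$.

**i) Nearby vectors have few codes.** Put $s=c_1(\ln n)/N$, where $c_1$ is a small constant, so that $s\le\theta_*$. Consider at most $n$ fixed vectors within angle $s$ of a unit vector $\mathbf u$. We claim that their expected number of codes is at most $3n^{2/3}$.

Associate $\mathbf g$ with $\mathbf u$ as in Appendix B. Identify a code with the set $S$ of coordinates where it differs from the code of $\mathbf u$, and give it the weight
$$w(S)=\exp\Bigl(-\sum_{i\in S}|g_i|/s\Bigr).$$
Summing over all subsets and using (1),
$$\mathbb E\sum_Sw(S)=\bigl(1+\mathbb Ee^{-|g_1|/s}\bigr)^N\le e^{CNs}.$$
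Let $S_j$ be the code of the $j$th vector. On the event $\mathcal G$ for this vector and $\mathbf u$, we have $S_j\subset\{i:|g_i|\le4s|h_i|\}$. Hence
$$\mathbb E[w(S_j)^{-1};\mathcal G]\le\bigl(1+\mathbb E[e^{4|h_1|};|g_1|\le4s|h_1|]\bigr)^N\le e^{CNs}.$$

Choose $c_1$ so that $e^{CNs}\le n^{1/6}$. On average, at most $n^{2/3}$ subsets have weight at least $n^{-1/2}$. By Markov's inequality, on average at most $n^{2/3}+ne^{-cN}$ of the vectors have a code of smaller weight. The claim follows when $c_0$ is small.

**ii) Upper bound.** Use the image of the first input as $\mathbf u$. Let $\theta_l^j$ be its angle with the image of the $j$th input. Step i) gives
$$\mathbb EU_l\le3n^{2/3}+\sum_j\mathbb P(\theta^j_{l-1}\ge s).$$
Let $l_1=C_1N\ln n$, with $C_1$ large. For $l\le l_1$ we have $q^{-l}\le2$. By Lemma 3, these layers contribute to $T$ at most
$$C\bigl(n^{2/3}N\ln n+n/s\bigr)\le CnN/\ln n.$$

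Also, $U_l$ is at most twice the number of inputs whose code differs from that of the first. By (10), $\mathbb EU_l\le Cne^{-cl/N}$ for $l\ge N$. The layers $l>l_1$ therefore contribute at most $CN$. Finally, when $L\le N/\ln n$, the bound $U_l\le n$ gives $T\le2nL$.

**iii) Lower bound.** Fix two inputs and put $p=7\ln n$. Let $\mathcal G_l$ be the event that $\mathcal G$ holds for this pair in each of the first $l$ layers. Then $\mathbb P(\mathcal G_l^c)\le le^{-cN}$. Put $v_l=(\mathbb E[\theta_l^{-p};\mathcal G_l])^{1/p}$.

Since $e^{C\theta}/\theta\le1/\theta+C'$ on $(0,\pi]$, Lemma 2(b) and Minkowski's inequality give $v_{l+1}\le e^{Cp/N}(v_l+C')$. Thus, for $0\le l\le c_2N/\ln n$,
$$v_l\le e^{7Cc_2}\Bigl(\frac1{C_0}+C'c_2\Bigr)\frac N{\ln n}.$$
Choose $C_0$ large and $c_2$ small so that $pv_l\le cN$, with $c$ as in Lemma 2(a). The inequality $e^{-z}\le(p/(ez))^p$ then gives
$$\mathbb E[e^{-cN\theta_l};\mathcal G_l]\le e^{-p}.$$

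Apply Lemma 2(a) and take a union bound over pairs. The probability that some input is killed in the first $l$ layers, or that two codes agree in layer $l+1$, is at most
$$\binom n2\bigl(n^{-7}+(l+1)e^{-cN}\bigr)\le\frac12,$$
provided $c_0$ is small. Hence $\mathbb EU_{l+1}\ge n/2$ throughout this range of $l$, and $T\ge\frac n2\min(L,c_2N/\ln n)$. ∎

## F Proof of Proposition 7

**i) Merging.** Suppose that $K\ge2$ distinct vectors enter a layer. Almost surely each neuron gives them distinct preactivations. After standardization some are positive and some are negative, so at least two distinct outputs remain. Two distinct vectors merge exactly when both are sent to zero. If $D$ of them are sent to zero, the number of distinct outputs is $K'=K-(D-1)_+$.

Let $K\ge3$. Among any three real numbers, two are both nonnegative or both nonpositive. Therefore, for each neuron, at least one third of the pairs lie on a common side of zero. By symmetry, the probability that a neuron is zero on both members of a pair is at least $1/6$ on average over pairs. The rows are i.i.d., so Jensen's inequality gives
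$$\mathbb E\binom D2\ge\binom K26^{-N}.$$
Since $(D-1)_+\ge\frac2K\binom D2$, we obtain $\mathbb E(K'-2)\le(1-6^{-N})(K-2)$. This also holds for $K=2$. Iteration and Markov's inequality prove the probability bound.

**ii) Gradients.** Inputs with the same image in a layer have the same derivative of that image with respect to every parameter. This follows by induction: either their images already agreed in the previous layer, or both are sent to zero and both derivatives vanish.

Suppose that $K_l=2$, with groups of sizes $n_1$ and $n_2$. To first order, any change of parameters leaves layer $l$ constant on each group. The standardized preactivations of a neuron in layer $l+1$ are
$$\pm\sqrt{n_2/n_1}\quad\text{and}\quad\mp\sqrt{n_1/n_2},$$
whatever the two distinct values before standardization. Their derivatives therefore vanish. By the chain rule, so do the gradients for layers $1,\dots,l$ and for $\mathbf W^{l+1}$. These parameters are never updated, and the same argument applies at every training step. ∎
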